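# TileKron: Two-Sided GPTQ with Subcubic Work and Sublinear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided GPTQ rounds an $m\times n$ weight matrix, $m\le n$, under a Kronecker-factored Hessian. Its fastest known implementations, FastKron and GPTQ-2D, take $O(mn^2)$ work and $O(n)$ sequential steps. We introduce TileKron, which lowers both costs at once without changing the output. On every input it takes $O(m^{\omega-2}n^2)$ work, where $\omega>2$ is any achievable exponent of matrix multiplication, and $o(n)$ steps. If the channels are put in random order and rounding is stochastic, a second variant takes only $O(\sqrt n\log(n\kappa))$ expected steps, for all Hessian factors of condition number at most $\kappa$. We also show that the problem is as hard as matrix multiplication, and that our worst-case step count is optimal for black-box quantizers with a fixed alphabet.

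## 1 Introduction

In post-training quantization, the weight matrix $W\in\mathbb R^{m\times n}$ of a linear layer is replaced by a low-precision matrix $V$. The GPTQ algorithm of Frantar et al. (2023) rounds one column at a time and compensates for each error in the later columns. Its two-sided extension compensates along both axes. It targets the loss
$$D_{A,B}=\|B^{1/2}(V-W)A^{1/2}\|_F^2,$$
where the positive definite matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ describe the input and output geometry. Throughout, $m\le n$.

The cost of this rounding has been reduced in stages. BoA (Kim et al., 2025) takes $O(mn)$ sequential steps. YAQA (Tseng et al., 2026) rounds whole anti-diagonals at once, which gives $O(n)$ steps and quartic work. FastKron (Birnick and Saab, 2026, Theorem 2.1 and Table 1) and GPTQ-2D (Chen et al., 2026) keep $O(n)$ steps and need $O(mn^2)$ work. These are the costs of one-sided GPTQ, and the step count matches the longest chain of dependent entries. Nevertheless, both costs can be lowered.

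**Contributions.** All our algorithms return exactly the output of two-sided GPTQ.

1. *TileKron-search* takes $O(m^{\omega-2}n^2)$ work and $o(n)$ steps on every input (Theorem 2.2). For square matrices this is $O(n^{2.372})$ work. The number of steps is $O(n/\sqrt{\log n})$ for a fixed finite alphabet and $O(n\sqrt{\log\log n/\log n})$ for the alphabet $\mathbb Z$.
2. *TileKron-iterate* takes $O(\sqrt n\log n)$ expected steps for every pair of damped Hessian factors, with the same bound on expected work (Theorem 2.3). This requires a random channel order and some randomness in either the quantizer or the weights.
3. We prove matching hardness results for the first bound, and show that dropping the random order from the second would speed up the evaluation of arbitrary circuits (Section 3).

*Related work.* Our outer recursion is that of FastKron. Tiles already appear in its GPU implementation, where they have constant size and are rounded sequentially. In the one-sided setting, recursive rounding by matrix products is familiar from lattice reduction (Kirchner et al., 2021; Ducas et al., 2025). The fixed-point form of the rounding comes from LDLQ (Chee et al., 2023) and from YAQA, where it is shown to converge in $O(n)$ iterations. Trying all quantizer outcomes in advance is the look-ahead technique of Parhi (1991).

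Two further ideas come from parallel sampling. Liu and Yin (2022) iterate with fixed randomness and track disagreements through an influence matrix. Anari et al. (2024, 2026) combine a random order with the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and the later paper samples $d$ variables in $\tilde O(d^{1/2})$ rounds. For a square matrix we have $d=n^2$, so that rate would not beat FastKron. We reach $\tilde O(d^{1/4})$ for rounding by bounding all powers of the influence matrix through a log-determinant quantity of each Kronecker factor.

## 2 The TileKron Algorithm

### 2.1 Notation and Conventions

Write $A^{-1}=L_AD_AL_A^T$ and $B^{-1}=L_BD_BL_B^T$, with $L_A,L_B$ unit lower triangular and $D_A,D_B$ diagonal. We write $X[I,J]$ for a submatrix, $X[I]=X[I,I]$, and $\mathrm{Id}$ for the identity. Absolute values and inequalities of matrices are entrywise. Positions are ordered by $(i',j')\preceq(i,j)$ if $i'\le i$ and $j'\le j$.

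Each position has a scalar quantizer $Q_{ij}$, by default rounding to the nearest integer. Two-sided GPTQ (FastKron-naive) visits the positions in column-major order and sets
$$x_{ij}=W_{ij}+\sum_{(i',j')\prec(i,j)}(L_B)_{ii'}\,\Delta_{i'j'}\,(L_A)_{jj'},\qquad V_{ij}=Q_{ij}(x_{ij}),\qquad \Delta_{ij}=V_{ij}-x_{ij}.$$
By induction along $\preceq$, the pair $(V,\Delta)$ is the unique solution of
$$V=W+L_B\Delta L_A^T,\qquad V=Q(V-\Delta),\tag{1}$$
where $Q$ acts entrywise. These equations are symmetric under transposition, so assuming $m\le n$ loses nothing.

We use the cost model of Birnick and Saab (2026, Appendix C). *Work* counts exact scalar operations, including quantizer evaluations. A *step* is a batch of independent scalar operations or matrix products. The LDL factorizations are part of the input.

Fix $\omega\in(2,3]$ such that a recursive bilinear algorithm multiplies $s\times s$ matrices with $O(s^\omega)$ work, and put
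$$\mathcal M=m^{\omega-2}n^2.$$
Ordinary multiplication gives $\omega=3$, and Alman et al. (2025) allow $\omega=2.372$. A recent preprint (OpenAI, 2026) gives every $\omega>9/4$; our proofs do not depend on it.

### 2.2 TileKron: Error Propagation by Dense Products

Let $1\le K\le n$, $a=\lceil m/K\rceil$ and $b=\lceil n/K\rceil$. A *$K$-tiling* splits the rows into consecutive nonempty intervals $I_1,\dots,I_p$ of length at most $a$, and the columns into intervals $J_1,\dots,J_q$ of length at most $b$, with $p,q\le 2K$. The tile $I_s\times J_t$ has *level* $s+t$. The operator $\mathrm{band}_{k:k'}$ keeps the tiles of levels $k+1,\dots,k'$ and zeroes the rest.

Suppose $Y[I,J]$ holds the weights of a tile plus the feedback from all other tiles. We will see that $V[I,J]$ is then the unique fixed point of
$$\Phi(X)=Q\Big(X-L_B[I]^{-1}\,(X-Y[I,J])\,L_A[J]^{-T}\Big).$$
Put $y=\mathrm{vec}(Y[I,J])$, $F=L_A[J]\otimes L_B[I]$ and $H=\mathrm{Id}-F^{-1}$. In vectorized form,
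$$\Phi(v)=Q\big(y+H(v-y)\big).\tag{2}$$

**Algorithm 1** (TileKron). Set $Y\gets W$ and invert all diagonal blocks $L_B[I_s]$ and $L_A[J_t]$. Call $\mathrm{Sweep}(1,w)$, where $w$ is the least power of two with $w\ge p+q-1$, and output $V$. The procedure $\mathrm{Sweep}(k,w)$ is:

1. If $w=1$, do the following for all tiles $I\times J$ of level $k+1$ in parallel, and return:
   - $V[I,J]\gets$ the fixed point of $\Phi$;
   - $\Delta[I,J]\gets L_B[I]^{-1}(V[I,J]-Y[I,J])L_A[J]^{-T}$.
2. Call $\mathrm{Sweep}(k,w/2)$.
3. Set $Y\gets Y+\mathrm{band}_{k+w/2\,:\,k+w}\big(L_B\cdot\mathrm{band}_{k\,:\,k+w/2}(\Delta)\cdot L_A^T\big)$.
4. Call $\mathrm{Sweep}(k+w/2,w/2)$.

In line 3, an error travels fewer than $w$ tiles in each direction. The update therefore splits into dense products between neighboring groups of $w\times w$ tiles, and fast multiplication applies to these. It remains to find the fixed point of a tile in fewer steps than the tile has anti-diagonals. We give two methods.

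### 2.3 TileKron-search: Solving a Small Tile in $O(1)$ Steps

A guess for a tile can be checked by one application of $\Phi$. TileKron-search checks a complete list of candidates in parallel. If the tile has $d$ entries and each quantizer takes values in a known alphabet of size $c$, the list consists of all $c^d$ assignments.

For the alphabet $\mathbb Z$, the output can be arbitrarily far from $y$, so we first change the lattice basis. In advance, we compute a unit lower triangular integer matrix $Z$ such that the off-diagonal entries of $ZF$ lie in $[-\frac12,\frac12]$. The candidates are
$$Z^{-1}\big(\mathrm{round}(Zy)+g\big),\qquad g\in\{-d,\dots,d\}^d.\tag{3}$$
In both cases, the tiles are small enough that the length of the list is a small power of $n$.

### 2.4 TileKron-iterate: Solving a Large Tile in Logarithmically Many Steps

TileKron-iterate starts from $y$ and applies $\Phi$ until nothing changes. This is fast when a wrong entry is unlikely to push later entries across a rounding threshold.

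For $\phi\ge1$, call a random pair $(W,Q)$ *$\phi$-smooth* if:

- the pairs $(W_{ij},Q_{ij})$ are independent, and the $Q_{ij}$ are integer-valued;
- $\mathbb E\,|Q_{ij}(W_{ij}+x)-Q_{ij}(W_{ij}+x')|\le\phi|x-x'|$ for all real $x,x'$;
- either all quantizers satisfy $|Q_{ij}(x)-x|\le1$, or all take values in a fixed interval of length $n$.

A random quantizer is drawn once and reused in every iteration. Appendix B verifies the following examples, with or without clipping.

| Weights | Quantizer | $\phi$ |
|---|---|---|
| arbitrary | stochastic rounding | $1$ |
| arbitrary | $\mathrm{round}(x+\xi_{ij})$ with $\xi_{ij}$ uniform on $[-\varepsilon,\varepsilon]$, $\varepsilon\le\frac12$ | $1/(2\varepsilon)$ |
| arbitrary plus i.i.d. $\mathcal N(0,\sigma^2)$ noise | nearest integer | $1+1/(\sigma\sqrt{2\pi})$ |

The tiles are chosen so that the feedback inside them is weak. For an interval $J$, define its *load*
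$$\tau_A(J)=\sum_{i\in J}\ln\Big(1+\sum_{j\in J,\ j<i}(L_A)_{ij}^2\,\frac{(D_A)_{jj}}{(D_A)_{ii}}\Big),\tag{4}$$
and define $\tau_B$ likewise. Singletons have load zero, and passing to a subinterval does not increase the load. Let $\kappa$ be an upper bound on the condition numbers of $A$ and $B$.

**Algorithm 2** (tiling for TileKron-iterate).

1. Put $\theta=\ln(n\kappa)/(64\phi^2)$.
2. From left to right, split the columns into longest possible intervals with $\tau_A\le\theta$. Let $K_A$ be their number. Split the rows in the same way into $K_B$ intervals.
3. Put $K=\max(K_A,K_B,\lceil\sqrt n\rceil)$. Cut the rows further at all multiples of $\lceil m/K\rceil$, and the columns at all multiples of $\lceil n/K\rceil$.

The result is a $K$-tiling in which every interval has load at most $\theta$.

Neither variant changes the rounding. The proof is in Appendix A.

**Theorem 2.1.** *On every input, TileKron-search (for nearest-integer rounding or finite alphabets) and TileKron-iterate (for arbitrary quantizers) return the same matrix as FastKron-naive with the same quantizers and channel order.*

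### 2.5 Computational Complexity

The next two theorems are our main results. They are proved in Appendix C.

**Theorem 2.2.** *On every input, TileKron-search takes $O(m^{\omega-2}n^2)$ work and*
$$O\Big(\sqrt{mn/\ell}+n/\ell\Big)$$
*sequential steps. Here $\ell=\log n/\log\log n$ for rounding to the nearest integer, and $\ell=\log n$ for arbitrary quantizers with alphabets of fixed size.*

**Theorem 2.3.** *Let $A,B$ be positive definite with condition numbers at most $\kappa$, and let $(W,Q)$ be $\phi$-smooth. Before factoring $A$ and $B$, put the input channels and the output channels in uniformly random order, independently of $(W,Q)$. Then TileKron-iterate takes*
$$O\big(\phi\sqrt n\,\log(n\kappa)\big)$$
*sequential steps in expectation. Its expected work is $O\big(\mathcal M\,(1+n^{1-\omega/2}\log(n\kappa))\big)$, which is $O(m^{\omega-2}n^2)$ whenever $\log\kappa\le n^{\omega/2-1}$.*

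The usual damping adds $\lambda$ times the mean diagonal entry to the diagonal of each factor, for a constant $\lambda>0$. This gives $\kappa\le1+n/\lambda$, so stochastic rounding takes $O(\sqrt n\log n)$ expected steps for all damped Hessians. The bound also holds with $\omega=3$, where only ordinary matrix products are used.

**Table 1.** Asymptotic costs for $m\asymp n$. The last row gives expected costs.

| Algorithm | Setting | Sequential steps | Work |
|---|---|---|---|
| FastKron-naive | all inputs | $n^2$ | $n^4$ |
| YAQA | all inputs | $n$ | $n^4$ |
| FastKron, GPTQ-2D | all inputs | $n$ | $n^3$ |
| **TileKron-search** | all inputs, alphabet $\mathbb Z$ | $n\sqrt{\log\log n/\log n}$ | $n^\omega$ |
| **TileKron-search** | all inputs, fixed alphabet | $n/\sqrt{\log n}$ | $n^\omega$ |
| **TileKron-iterate** | damping, random order, $\phi=O(1)$ | $\sqrt n\log n$ | $n^\omega$ |

These are asymptotic results in exact arithmetic. We have not benchmarked the algorithms.

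## 3 Limits to Further Acceleration

We consider the two costs in turn. The proofs are in Appendix D.

### 3.1 Total Work

Two-sided rounding and matrix multiplication reduce to each other at every polynomial aspect ratio. Fix $0<\mu\le1$, let $m=\lceil n^\mu\rceil$, and let $\omega(\mu)$ be the exponent of multiplying an $m\times n$ matrix by an $n\times n$ matrix.

**Proposition 3.1.** *For every $\alpha>\omega(\mu)$, TileKron-search can be run with $O(n^\alpha)$ work and the step count of Theorem 2.2. Conversely, the product of an $m\times n$ and an $n\times n$ integer matrix can be computed by one nearest-integer instance of size $m\times2n$ and $O(n^2)$ further operations.*

### 3.2 Sequential Steps

FastKron and GPTQ-2D treat the quantizer as a black box, and so does TileKron-search for finite alphabets. Among such algorithms with polynomial work, the step count in Theorem 2.2 for fixed alphabets is optimal up to a constant.

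**Theorem 3.2.** *Let $P\ge1$ and $\ell=\lceil\log_2(8nP)\rceil$. There are $W,A,B$ for which the following holds. Suppose an algorithm accesses quantizers $Q_{ij}\colon\mathbb R\to\{0,1\}$ only by evaluating them, at most $P$ times per step in total. If it returns $V$ with probability at least $\frac12$ for every choice of quantizers, then its worst-case number of steps is at least*
$$\Big\lfloor\max\Big(\tfrac12\sqrt{mn/\ell},\ n/\ell\Big)\Big\rfloor .$$

This theorem does not cover algorithms tailored to nearest-integer rounding. For those we have a conditional barrier.

**Proposition 3.3.** *Given a NAND circuit with $n$ nodes, fan-in two, fan-out at most two, and assigned inputs, one triangular inversion and one product yield a $1\times n$ instance with $\kappa\le25$ whose output lists the values of all nodes. This holds for nearest-integer rounding and for all quantizers $\mathrm{round}(x+\xi_{ij})$ with $|\xi_{ij}|<\frac16$.*

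Thus $n^{1-\Omega(1)}$ steps in a prescribed order would give a polynomial parallel speedup for circuit evaluation, even if $\phi$ and $\kappa$ are constants. We do not know whether the exponent $\frac12$ is optimal for a random order.

## A Equivalence Proof

*Proof of Theorem 2.1.* Let $(V,\Delta)$ solve (1).

**The fixed point.** Since $F^{-1}$ is a Kronecker product of unit lower triangular matrices, $H_{uu'}\ne0$ implies $u'\prec u$. Entry $u$ of $\Phi(v)$ therefore depends only on the entries of $v$ that strictly precede $u$. By induction over anti-diagonals, $\Phi$ has exactly one fixed point, and iteration reaches it from any start within $|I|+|J|-1$ applications.

**The recursion.** We claim that when $\mathrm{Sweep}(k,w)$ is called, all tiles of level at most $k$ have been solved correctly, and
$$Y=W+L_B\,\mathrm{band}_{1:k}(\Delta)\,L_A^T\quad\text{on levels }k+1,\dots,k+w.$$
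This holds at the root and passes to the first child. The first child changes $Y$ only on its own levels. Once it returns, line 3 therefore establishes the claim for the second child.

At a leaf, a tile of level $k+1$ receives feedback only from itself and from lower levels. Restricting (1) to the tile gives
$$V[I,J]=Y[I,J]+L_B[I]\,\Delta[I,J]\,L_A[J]^T .$$
Hence $V[I,J]$ is the fixed point of $\Phi$, and line 1 recovers $\Delta[I,J]$.

**The candidates.** For finite alphabets, the list clearly contains the fixed point. For $\mathbb Z$, we construct $Z$ by size reduction. Start from $F$. For $j=d-1,\dots,1$, subtract from every row $i>j$ the integer multiple of row $j$ that brings entry $(i,j)$ into $[-\frac12,\frac12]$. Row $j$ vanishes to the right of column $j$, so columns already treated are unaffected. Let $Z$ record these row operations.

The fixed point satisfies $v-y=F\delta$ with $\|\delta\|_\infty\le\frac12$. Therefore
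$$\|Zv-\mathrm{round}(Zy)\|_\infty\le\|ZF\delta\|_\infty+\tfrac12\le\tfrac{d+1}4+\tfrac12\le d .$$
Since $Zv$ is integral, $v$ appears in (3). ∎

## B Smoothness and Error Bounds

**Smoothness.** Let $X$ have density $f$ with $\sum_{z\in\mathbb Z}f(t+z)\le\phi$ almost everywhere. For $x<x'$, counting the thresholds crossed gives
$$\mathbb E\,|\mathrm{round}(X+x')-\mathrm{round}(X+x)|=\int_x^{x'}\sum_{z\in\mathbb Z}f(z+\tfrac12-t)\,dt\le\phi\,(x'-x).$$
Taking $X=W_{ij}+\xi_{ij}$ proves the second example of Section 2.4. Stochastic rounding is the case $\varepsilon=\frac12$.

A unimodal density satisfies $\sum_zf(t+z)\le1+\max f$. To see this, integrate over its superlevel sets, using that an interval of length $s$ contains at most $s+1$ points of $t+\mathbb Z$. This proves the Gaussian example. Clipping to an integer interval of length at most $n$ is 1-Lipschitz, so it preserves smoothness.

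**Error bounds.** From (1), $L_A^TAL_A=D_A^{-1}$ and $L_B^TBL_B=D_B^{-1}$, we get
$$D_{A,B}=\sum_{i,j}\frac{\Delta_{ij}^2}{(D_B)_{ii}(D_A)_{jj}} .$$
For unclipped nearest rounding, this is at most $\frac14\,\mathrm{tr}(D_A^{-1})\,\mathrm{tr}(D_B^{-1})$, which is the guarantee of Birnick and Saab (2026, Corollary B.2). For unclipped stochastic rounding, the same bound holds in expectation. For the second example, it holds surely up to a factor $(1+2\varepsilon)^2$. In each case $D_A$ and $D_B$ refer to the channel order actually used.

## C Complexity Proofs

### C.1 Error Propagation

Let $x\le y$. Multiplying an $x\times y$ matrix by square matrices on both sides costs $O(x^{\omega-2}y^2)$, by cutting all factors into $x\times x$ blocks. Smaller matrices can be padded with zeros.

**Lemma C.1.** *For any $K$-tiling, all executions of line 3 of Algorithm 1 together take $O(K)$ steps and $O(\mathcal M)$ work. Applying $\Phi$ once on every tile takes $O(\mathcal MK^{2-\omega})$ work, as does computing all blocks $\Delta[I,J]$.*

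*Proof.* Since $p\le\min(2K,m)$ and $a\le m/K+1$, we have $pa\le3m$. Likewise $qb\le3n$. Moreover,
$$a\le b\le 2n/K\le(2n/m)\,a .$$
Every width $w$ in the recursion thus satisfies $w\le2(p+q)\le8K$ and $wb\le18n$.

Fix a width $w\ge2$. Group the tiles into aligned *cells* of $w\times w$ tiles, truncated at the boundary. A cell has at most $x=\min(wa,m)$ rows and $y=\min(wb,n)$ columns, and $x\le y$. The number of cells is
$$\lceil p/w\rceil\,\lceil q/w\rceil\le(4m/x)(4n/y).$$

In a call of width $w$, tile $(s',t')$ contributes to tile $(s,t)$ only if $s'\le s$, $t'\le t$ and $(s-s')+(t-t')<w$. A cell therefore receives contributions only from itself and its upper, left and upper-left neighbors. Each contribution is computed by multiplying the masked errors of the source cell by one block of $L_B$ and one block of $L_A^T$, and masking the result. These products are independent, so line 3 takes $O(1)$ steps. There are $O(K)$ calls.

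A cell spans at most $2w-1$ levels, so it meets the level ranges of at most three calls of width $w$. All calls of that width together cost
$$O\Big(\frac{mn}{xy}\,x^{\omega-2}y^2\Big)=O(mn\,x^{\omega-3}y).$$
If $wa\le m$, then $x=wa$ and $y\le(2n/m)wa$, so this is $O(n^2(wa)^{\omega-2})$. If $wa>m$, it is $O(m^{\omega-2}n\cdot wb)$. Both bounds grow geometrically as $w$ doubles. The first sums to $O(\mathcal M)$ because $wa\le m$, and the second because $wb\le18n$.

Finally, one two-sided product on each tile costs
$$O(pq\,a^{\omega-2}b^2)=O(mn\,a^{\omega-3}b)=O(\mathcal MK^{2-\omega}),$$
using $a\ge m/K$, $\omega\le3$ and $b\le2n/K$. ∎

### C.2 TileKron-search

*Proof of Theorem 2.2.* We may assume that $n$ is large. For a small constant $\gamma>0$, put
$$K=\Big\lceil\sqrt{mn/(\gamma\ell)}+n/(\gamma\ell)\Big\rceil\le n,$$
and cut the rows and columns at the multiples of $a$ and $b$. A tile has
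$$d\le\frac{mn}{K^2}+\frac{m+n}K+1\le4\gamma\ell$$
entries. Fix $0<\eta<\omega-2$. For small enough $\gamma$, the number of candidates, which is $c^d$ or $(2d+1)^d$, is at most $n^\eta$.

The block inverses and the matrices $Z,Z^{-1}$ do not depend on $Y$. We compute them for all tiles in parallel before the recursion, in $O(d)$ steps and $O(d^3)$ work per tile. The lists of assignments, or of vectors $g$, are also built beforehand in $O(d)$ steps. Since $d=O(\log n)=O(K)$, these steps are within the bound.

At a leaf, we form all candidates $v$ and test $\|\Phi(v)-v\|_2^2=0$ in parallel. Exactly one candidate passes. We extract it by multiplying the matrix of candidates by the indicator vector of the test. This takes $O(1)$ steps.

The work over all tiles is at most
$$mn^{1+\eta}(\log n)^{O(1)}=O(mn^{\omega-1})=O(\mathcal M).$$
Together with Lemma C.1, this gives $O(\mathcal M)$ work and $O(K)$ steps. ∎

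*Remark.* The sublinear bound does not rely on counting a product as one step. On a concurrent-read PRAM, a product of dimension $s$ has depth $O(\log s)$, and the unique successful candidate can write its own value. The depth is then $O(K\log\log n)+\sum_wO\big((K/w)\log(wb)\big)=O(K\log\log n)$, which is still $o(n)$.

### C.3 TileKron-iterate

We show that a random order produces few intervals, and that small load forces fast convergence. The first two lemmas are stated for $A$ and hold equally for $B$.

Abbreviate $L=L_A$ and $D_j=(D_A)_{jj}$. The rows $g_1,\dots,g_n$ of $LD_A^{1/2}$ have Gram matrix $G=A^{-1}$. For $0\le k<i$, put
$$\rho_{i,k}=\mathrm{dist}\big(g_i,\ \mathrm{span}(g_1,\dots,g_k)\big)^2=\sum_{k<j\le i}L_{ij}^2D_j .$$
This is a minimum of $z^TGz$ over vectors with $z_i=1$, and it is at most $G_{ii}$. Hence it lies in $[\lambda_{\min}(G),\lambda_{\max}(G)]$. Since $D_i=\rho_{i,i-1}$, we obtain
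$$\frac{D_i}{D_j}\le\kappa,\qquad|L_{ij}|\le\sqrt\kappa,\qquad\tau_A\big((k,k']\big)=\sum_{i=k+1}^{k'}\ln\frac{\rho_{i,k}}{\rho_{i,i-1}} .\tag{5}$$

The first lemma adapts the telescoping argument of the pinning lemma.

**Lemma C.2.** *In a uniformly random order, $\mathbb E K_A\le1+16\phi\sqrt n$.*

*Proof.* By symmetry, $h_k=\mathbb E\ln\rho_{i,k}$ is the same for all $i>k$. The sequence $h_0,\dots,h_{n-1}$ is nonincreasing, as the choice $i=n$ shows, and $h_0-h_{n-1}\le\ln\kappa$.

Split $\{1,\dots,n\}$ into fixed blocks of length $\beta$, the last possibly shorter. For a block $(k,k']$, equation (5) gives
$$\mathbb E\,\tau_A\big((k,k']\big)=\sum_{i=k+1}^{k'}(h_k-h_{i-1})\le(\beta-1)(h_k-h_{k'-1}).$$
The total load $S$ of the blocks therefore satisfies $\mathbb ES\le(\beta-1)\ln\kappa$.

Extend each greedy interval except the last by the next index. By maximality, each of these $K_A-1$ extended intervals has load greater than $\theta$. An adjacent pair of indices lies in at most one of them, so at most $n/\beta$ of them cross a block boundary.

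Each remaining extended interval lies inside a block. In (4), its first index contributes zero, and every other index contributes at most what it contributes to the block. The extended intervals become disjoint when their first indices are removed. The loads of the remaining ones thus sum to at most $S$, and there are at most $S/\theta$ of them. Since $\ln\kappa/\theta\le64\phi^2$,
$$\mathbb EK_A\le1+n/\beta+64\phi^2(\beta-1).$$
Take $\beta=\lceil\sqrt n/(8\phi)\rceil$. ∎

The second lemma shows that the load controls all feedback paths inside an interval.

**Lemma C.3.** *Let $J$ be an interval, $N=|L_A[J]-\mathrm{Id}|$ and $z\ge1$. Every entry of $(\mathrm{Id}-zN)^{-1}=\sum_{k\ge0}z^kN^k$ is at most $\sqrt\kappa\,e^{z^2\tau_A(J)/2}$.*

*Proof.* Let $\tilde N_{ij}=N_{ij}\sqrt{D_j/D_i}$, and let $\nu_i$ be the squared norm of row $i$ of $\tilde N$. Then $\tau_A(J)=\sum_i\ln(1+\nu_i)$.

The matrix $\mathrm{Id}-z\tilde N$ has determinant one, so each entry of its inverse is a minor up to sign. Its rows have norms $(1+z^2\nu_i)^{1/2}\ge1$. By the inequalities of Hadamard and Bernoulli, every minor has absolute value at most
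$$\prod_i(1+z^2\nu_i)^{1/2}\le\prod_i(1+\nu_i)^{z^2/2}=e^{z^2\tau_A(J)/2}.$$
Undoing the diagonal similarity multiplies an entry by at most $\sqrt\kappa$, by (5). ∎

**Lemma C.4.** *Fix the channel order and a tiling with all loads at most $\theta$. Let $(W,Q)$ be $\phi$-smooth, and let $T$ be the largest number of iterations that any tile needs to reach its fixed point. Then $\mathbb ET=O(\log(n\kappa))$.*

*Proof.* Fix a tile $I\times J$ with fixed point $v$ and iterates $v^{(0)}=y,v^{(1)},\dots$. For each position $u$ of the tile, put $e^{(r)}_u=\mathbb E|v_u^{(r)}-v_u|$.

**Initial error.** If $|Q_{ij}(x)-x|\le1$, then $v-y=F\delta$ with $\|\delta\|_\infty\le1$. The entries of $F$ are at most $\kappa$ in absolute value by (5), so $e_u^{(0)}\le n^2\kappa$. If instead the quantizers have bounded range, then $e_u^{(1)}\le n$. In either case there is $r_0\in\{0,1\}$ with $e_u^{(r_0)}\le n^2\kappa$ for all $u$.

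**One iteration.** By induction along $\preceq$ and over $r$, the values $\Delta_u$, $y_u$, $v_u$ and $v_u^{(r)}$ depend only on the pairs $(W_{u'},Q_{u'})$ with $u'\preceq u$. The feedback $y_u-W_u$ depends only on those with $u'\prec u$. By (2), we can write
$$v_u^{(r+1)}=Q_u(W_u+x),\qquad v_u=Q_u(W_u+x'),\qquad x-x'=\big(H(v^{(r)}-v)\big)_u,$$
where $x$ and $x'$ depend only on positions strictly preceding $u$. Hence $(x,x')$ is independent of $(W_u,Q_u)$. Conditioning on $(x,x')$ and applying smoothness gives
$$e^{(r+1)}\le\phi\,|H|\,e^{(r)}.\tag{6}$$

**Powers of $|H|$.** The matrices
$$N_1=|L_A[J]-\mathrm{Id}|\otimes\mathrm{Id},\qquad N_2=\mathrm{Id}\otimes|L_B[I]-\mathrm{Id}|$$
are nonnegative and nilpotent, and they commute. Expanding the two factors of $F^{-1}$ in Neumann series gives
$$|H|\le\sum_{i+j\ge1}N_1^iN_2^j\le\sum_{k\ge1}(N_1+N_2)^k .$$
For $r\ge1$, it follows that
$$|H|^r\le\sum_{k\ge r}\binom{k-1}{r-1}(N_1+N_2)^k\le\sum_{i+j\ge r}4^{i+j}N_1^iN_2^j .$$
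We have $\phi^r\le2^{-r}(2\phi)^{i+j}$ whenever $i+j\ge r$. Therefore
$$(\phi|H|)^r\le2^{-r}\,(\mathrm{Id}-8\phi N_1)^{-1}(\mathrm{Id}-8\phi N_2)^{-1}.$$
The product of the two inverses is the Kronecker product of the matrices in Lemma C.3 for $A$ and $B$, with $z=8\phi$. Its entries are thus at most $\kappa e^{64\phi^2\theta}=n\kappa^2$.

**Conclusion.** A tile has at most $n^2$ entries, so (6) and the initial bound give
$$e_u^{(r_0+r)}\le2^{-r}n^5\kappa^3 .$$
Both $v_u^{(r_0+r)}$ and $v_u$ are integers, so this also bounds the probability that they differ. Take $r=\lceil8\log_2(n\kappa)\rceil$ and sum over all positions of $W$. We get $\Pr[T>r+1]\le1/n$. Since $T\le2n$ always holds by Appendix A, we conclude that $\mathbb ET\le r+3$. ∎

*Proof of Theorem 2.3.* We first account for the preparation. All $\rho_{i,k}$ are obtained by suffix sums, and then all $e^{\tau_A(J)}$ by prefix products, using (5). The same applies to $B$. This takes $O(n^2)$ work and $O(\log n)$ steps. Comparing with $e^\theta$ identifies the longest admissible interval from each starting point, and following these intervals takes $O(K)$ steps.

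Since $K\ge\sqrt n$, inverting the diagonal blocks by substitution takes $O(b)=O(K)$ steps and $O(nb^2)=O(n^2)$ work.

The number $K$ depends only on the channel order, and $(W,Q)$ remains $\phi$-smooth conditionally on that order. By Lemma C.1, the algorithm takes $O(K(T+1))$ steps and $O\big(\mathcal M+(T+1)\mathcal MK^{2-\omega}\big)$ work. Conditionally on the order, Lemma C.4 bounds the expectation of $T$ by $O(\log(n\kappa))$. Lemma C.2 gives $\mathbb EK=O(\phi\sqrt n)$, which proves the step bound. The work bound follows from $K\ge\sqrt n$. ∎

## D Optimality Proofs

*Proof of Proposition 3.1.* Choose $\alpha'$ with $\omega(\mu)<\alpha'<\alpha$. Taking the tensor product of the three cyclic versions of a rectangular algorithm shows that the exponent of square multiplication is at most $3\omega(\mu)/(2+\mu)$. We may therefore use $\omega=\min(3,\,3\alpha'/(2+\mu))$. Since
$$\frac{\omega(2+\mu)}3-\big(1+\mu(\omega-1)\big)=(1-\mu)\Big(\frac{2\omega}3-1\Big)\ge0,$$
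we have $nm^{\omega-1}=O(n^{\alpha'})$.

We now recount the work in Lemma C.1. Tiles have $O(\log n)$ entries and there are $O(\log n)$ widths, and we suppress polylogarithmic factors. A width $w\le m$ costs $mn\,w^{\omega-2}\le nm^{\omega-1}$.

A width $m<w\le n$ costs $n/w$ products of shape $m\times w\times w$, and the larger widths are covered by the case $w=n$. Write $w=m^{1-t}n^t$ with $0\le t\le1$. Apply a rectangular bilinear algorithm of shape $m^t\times n^t\times n^t$ to square blocks of side $m^{1-t}$, rounding dimensions up. The cost of this width is then
$$\frac nw\cdot n^{t\alpha'}\,m^{(1-t)\omega}=(nm^{\omega-1})^{1-t}(n^{\alpha'})^t=O(n^{\alpha'}).$$
The leaves cost $O(n^\alpha)$ if we take $\eta<\alpha-2$ in Appendix C.2. This proves the upper bound.

For the converse, let $X\in\mathbb Z^{m\times n}$ and $C\in\mathbb Z^{n\times n}$, and choose $s>2\max_{i,j}|X_{ij}|$. Put
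$$W=\begin{pmatrix}-X/s&0\end{pmatrix},\qquad L_A=\begin{pmatrix}\mathrm{Id}&0\\sC^T&\mathrm{Id}\end{pmatrix},\qquad L_B=\mathrm{Id}.$$
Any unit lower triangular $L_A$ is a valid input, arising from $A=(L_AL_A^T)^{-1}$. The first $n$ columns round to zero with errors $X/s$. The last $n$ columns then hold the integer matrix $XC$, so $V=\begin{pmatrix}0&XC\end{pmatrix}$. ∎

*Proof of Theorem 3.2.* We adapt the standard hybrid argument for chains of oracle calls. Let $W=0$, and define the lower triangular factors by
$$(L_B^{-1})_{ii'}=2^{i-i'}\quad(i'\le i),\qquad(L_A^{-1})_{jj'}=2^{m(j-j')}\quad(j'\le j).$$
By (1), the argument of $Q_{ij}$ is
$$x_{ij}(V)=-\sum_{(i',j')\prec(i,j)}2^{(i-i')+m(j-j')}\,V_{i'j'} .$$
The exponents are distinct, so $x_{ij}(V)$ determines all bits of $V$ that strictly precede $(i,j)$. Draw $V\in\{0,1\}^{m\times n}$ uniformly. Let $Q_{ij}(x)=V_{ij}$ if $x=x_{ij}(V)$, and $Q_{ij}(x)=0$ otherwise. The correct output is then $V$.

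Let $R$ be the claimed bound minus one. We may assume $R\ge0$. We choose sets of positions $\emptyset=S_0\subset\dots\subset S_R$, closed downward under $\preceq$, such that:

- for $1\le r\le R$, every position outside $S_r$ has at least $\ell$ strict predecessors outside $S_{r-1}$;
- at least $\ell$ positions lie outside $S_R$.

If the maximum in the theorem is $n/\ell$, take $S_r=\{(i,j):j\le r\ell\}$. Otherwise $m\ell>4n$, and we take
$$S_r=\{(i,j):i\le ra\ \text{ or }\ j\le rb\},\qquad a=\lceil\sqrt{\ell m/n}\,\rceil,\quad b=\lceil\sqrt{\ell n/m}\,\rceil .$$
Here $ab\ge\ell$. Each ceiling at most doubles its argument, so $(R+1)a\le m$ and $(R+1)b\le n$. Both properties follow.

Fix the coins of an algorithm with $R$ steps. Consider a modified run in which, at step $r$, evaluations at positions in $S_r$ are answered truthfully and all others are answered by $0$. In this run, the evaluations requested at step $r$ depend only on the restriction of $V$ to $S_{r-1}$. An answer at step $r$ can be false only if the requested argument correctly encodes at least $\ell$ bits outside $S_{r-1}$. This has probability at most $2^{-\ell}$. The true and modified runs therefore coincide except with probability $RP\,2^{-\ell}$.

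The output of the modified run depends only on the restriction of $V$ to $S_R$, so it equals $V$ with probability at most $2^{-\ell}$. Since $R\le n$, the true run succeeds with probability at most $(RP+1)2^{-\ell}\le\frac14$. Averaging over the coins contradicts the assumed success probability. ∎

*Proof of Proposition 3.3.* Number the nodes in topological order. Let $U=\mathrm{Id}+\frac13C$, where $C_{kj}$ counts the wires from node $j$ into node $k$. Let $t_k=1$ for a gate, and let $t_k$ be the assigned bit for an input. Set
$$A=U^TU,\qquad L_A=U^{-1},\qquad B=1,\qquad W^T=U^{-1}t .$$
The row and column sums of $C$ are at most $2$, so $\|U-\mathrm{Id}\|_2\le\frac23$. The singular values of $U$ lie in $[\frac13,\frac53]$, which gives $\kappa\le25$.

By (1), the output satisfies
$$v_k=Q_k\Big(t_k-\tfrac13\sum_{j<k}C_{kj}v_j\Big).$$
An input node reproduces its bit. At a gate with zero, one or two true inputs, the argument is $1$, $\frac23$ or $\frac13$, which rounds to $1$, $1$ or $0$. This is the NAND function. All arguments are at distance at least $\frac16$ from a rounding threshold, so the shifts $\xi_{ij}$ have no effect. ∎
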